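# EXPONENTIAL CONVERGENCE OF DEEP RELU NETWORKS WITH IMPRECISE, UNTRAINED HIDDEN LAYERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known exponential approximation rates of deep ReLU networks rely on exact relations between the hidden weights. We show that no such relation is needed. We construct networks with $N$ parameters on $[0,1]^d$ whose hidden weights and biases may all be changed arbitrarily, within a relative tolerance independent of $N$. A convex training of the output layer then still approximates every analytic function with $L^2$ error $O(\exp(-cN^{1/(d+1)}))$. If the changes are random and linear neurons are allowed, the convergence holds in $L^\infty$. We also determine which functions can be approximated in this stable way. For functions supported inside the cube, the best algebraic order is the Sobolev exponent divided by $d$, and a stretched exponential rate is possible exactly for Gevrey functions.

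2020 *Mathematics Subject Classification.* 41A25, 41A27, 68T07.

*Keywords.* Deep Learning, stability, random features, exponential convergence, inverse theorems.

## 1. Introduction

Yarotsky [19] showed that networks with the activation $R(t)=\max(0,t)$ approximate $x\mapsto x^2$ with an error exponentially small in the depth. Exponential rates for analytic functions of $d$ variables followed [7, 18, 14], in particular the bound $\exp(-cN^{1/(d+1)})$ of Opschoor, Schwab and Zech for $N$ parameters. These constructions use exact hidden weights, and they appear fragile. Hanin and Rolnick [11] observed that a little noise destroys the sawtooth functions on which they are built.

Després [5] took up a question of DeVore on the stability of such approximations. Using the functional equation of [6], he obtained a convergent algorithm made of convex problems. It applies to univariate polynomials, each step uses exact copies of the previous network, and the cost of one evaluation grows exponentially with the depth. The case of non polynomial functions of several variables is left open in [5].

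This Note studies a strong form of the stability question. Every hidden neuron is built with an error of fixed relative size, chosen by an adversary. The errors are never corrected, and only the output layer is trained. We obtain the following results.

- With tolerance $1/(100d)$, a network of size $O(n^{d+1})$ reproduces all polynomials of degree $n$ up to $2^{-n}$ in $L^2$. So the rate of [18] holds on a whole box of hidden parameters, whose relative size does not depend on the accuracy (Theorem 4.1).
- For random errors, and with some linear neurons, the same holds in $L^\infty$ (Theorem 4.2). On suitable graphs, a stretched exponential rate in $L^2$ is obtained even with independent identically distributed weights (Corollary 4.1).
- Stable approximation is characterized by classical smoothness. For functions supported inside the cube, the best stable order equals the Sobolev exponent divided by $d$, and stretched exponential rates correspond to the Gevrey classes (Corollary 5.1).

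To our knowledge, only algebraic rates were available for ReLU networks with random hidden layers, see for instance [9]. One frozen quasi-uniform layer even saturates at a finite order [16]. The third result contrasts with the case of exact weights, where the approximation classes contain very rough functions [2, 10]. Our notion of stability differs from that of [1], which asks for Lipschitz encoding and decoding maps.

Several ingredients are borrowed. Redundant expansions tolerate imperfect comparators, which is the principle of beta-encoders [3, 4]. The gain errors of a pipelined converter can be absorbed in the weights given to its digits [13]. Binary digits were used for network approximation in [15], and the alternation between two charts to avoid discontinuities appears, with exact weights, in [8]. The recovery of monomials from an analytic ridge function is due to Mhaskar [17]. Lower bounds by invariance and averaging occur in [12, 20]. The new steps are to use an imprecise converter as an exponentially accurate *divider*, and to produce, with imprecise neurons only, enough well separated denominators to generate all polynomials.

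Section 2 gives the setting and the divider. The denominators are built in Section 3. Section 4 contains the algorithm and its convergence. Section 5 characterizes stable approximation, and Section 6 discusses complexity and open problems.

## 2. A functional equation

Let $\Omega=[0,1]^d$, and let $\|\cdot\|_p$ be the norm of $L^p(\Omega)$. The polynomials of total degree at most $n$ form the space $P^n$, and $E_n(H)=\inf_{P\in P^n}\|H-P\|_\infty$. Unless stated otherwise, the constants $C,c>0$ depend only on $d$.

A network is a finite list of neurons
$$h_i(x)=R\Big(a_i\cdot x+\sum_{j\in\Gamma_i}w_{ij}h_j(x)+b_i\Big),\qquad \Gamma_i\subset\{1,\dots,i-1\}.$$
The term $a_i\cdot x$ is present only for some of them, called input neurons. The vector $\theta_i$ collects $b_i$, the $w_{ij}$ and, for an input neuron, the $d$ components of $a_i$. The *size* is the total number of parameters. The possible outputs form the linear space
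$$V(\theta)=\operatorname{Span}(1,h_1,h_2,\dots).$$
A *$\delta$-perturbation* of $\theta$ is a network with the same graph and with parameters $\tilde\theta$ such that
$$|\tilde\theta_i-\theta_i|_\infty\le\delta\,|\theta_i|_\infty\qquad\text{for all }i. \tag{2.1}$$
In particular, zero biases do not stay zero. The *stable error* of $H\in L^2(\Omega)$ is
$$\sigma_{N,\delta}(H)=\inf_{\operatorname{size}(\theta)\le N}\ \sup_{\tilde\theta\text{ satisfying }(2.1)}\ \inf_{f\in V(\tilde\theta)}\|H-f\|_2 .$$
The output weights have to be chosen after the perturbation. Indeed, multiplying all $a_i$ and $b_i$ by $1+\delta$ multiplies every neuron by $1+\delta$.

**Problem 1.** *For fixed $\delta>0$, determine how fast $\sigma_{N,\delta}(H)$ tends to zero.*

All our networks begin with
$$v_0=R(M),\qquad v_j=R\big(M(1+x_j)\big),\quad 1\le j\le d,$$
where $M$ is large and $v_0$ has only a bias. The other neurons form the *core*. They are not input neurons, and their nominal biases are zero. Given a perturbed network, the *reduced network* is obtained by dividing the parameters of $v_0,\dots,v_d$ by $M$ and erasing the biases of the core.

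**Lemma 2.1.** *Let $h_i$ be the neurons of a perturbed network and $h_i^0$ those of the reduced network. Let $L$ be the depth of the core, and let $\Lambda\ge1$ bound the $\ell^1$ norms of its vectors $\tilde\theta_i$. Then $\|h_i/M-h_i^0\|_\infty\le\Lambda^L/M$.*

*Proof.* By homogeneity, the $h_i/M$ satisfy the same recursion as the $h_i^0$, with additional core biases $\tilde b_i/M$. Since $R$ is 1-Lipschitz, the bound follows by induction on the depth. □

We therefore work with reduced networks, keep track of the size of the output weights, and choose $M$ last. *Neurons are described by their nominal weights, but every assertion concerns an arbitrary reduced $\delta$-perturbation*, with
$$\delta\le\delta_0=\frac1{100d}.$$
Then $v_0$ is a constant in $[0.99,1.01]$. Set $z_j=v_j/v_0$. On $\Omega$ the map $x\mapsto z$ is affine and $0.9\le z_j\le2.1$. The matrix of $x\mapsto v_0z$ differs from the identity by at most $\delta_0$ in each entry. Hence $x$ is an affine function of $z$ with coefficients bounded by $C$.

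Fix $u>0$. The function $\Phi(y)=y/u$ satisfies
$$\Phi(y)=\frac{c-b\chi}{a}+\frac1a\,\Phi\big(ay+(b\chi-c)u\big),\qquad \chi\in\{0,1\}. \tag{2.2}$$
For $a>1$ this is a contractive equation, like the one of [5, 6]. It holds for *all* $a>1$, $b$, $c$ and for *any* rule selecting the digit $\chi$. An error in the inner map changes only the outer coefficients, and those are trained.

We implement the inner maps as follows. Let $0<\eta\le1/8$, $\delta\le\eta/12$ and $\lambda=2-5\eta$. Given neurons $y_0,u$ and a gain $G$, the *divider* with $K$ stages is
$$\left\{\begin{aligned}t_k&=R\big(G(y_{k-1}-u/2)\big),\\ p_k&=R(u-t_k),\\ y_k&=R\big((2-4\eta)y_{k-1}+(1-2\eta)p_k-(1-3\eta)u\big),\end{aligned}\right.\qquad 1\le k\le K. \tag{2.3}$$
After perturbation,
$$t_k=G_kR(y_{k-1}-\tau_ku),\qquad G_k\ge G/2,\quad|\tau_k-\tfrac12|\le2\delta. \tag{2.4}$$
Put $\chi_k=1$ if $t_k=0$, and $\chi_k=0$ otherwise. Stage $k$ is *settled* at a point if $t_k=0$ or $t_k\ge2u$ there. We will often use the following gating property. For a neuron $g\ge0$, there is a constant $\kappa\in[1-\delta,1+\delta]$ such that
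$$\text{the neuron }R(g-t_k)\text{ equals }\kappa g\chi_k\text{ wherever }t_k=0\text{ or }t_k\ge2g. \tag{2.5}$$

**Lemma 2.2.** *Assume $u>0$ and $r=y_0/u\in[0,1]$. There are numbers $\gamma_0,\dots,\gamma_K$ with $\sum|\gamma_k|\le6$, and a set $Z$ of at most $2^K$ real numbers, depending only on the perturbed weights in (2.3), with the following properties.*

*(i) Wherever all stages are settled, $\big|r-\gamma_0-\sum_{k\ge1}\gamma_k\chi_k\big|\le\lambda^{-K}$.*

*(ii) If $\operatorname{dist}(r,Z)\ge\omega\ge4/G$, then $|y_{k-1}-\tau_ku|\ge\omega u$ for all $k$, and all stages are settled.*

*Proof.* Write $r_k=y_k/u$.

• Suppose that $r_{k-1}\in[0,1]$ and that stage $k$ is settled. By (2.5), $r_k=R(F_{k,\chi_k}(r_{k-1}))$, where $F_{k,\chi}(r)=a_kr+b_k\chi-c_k$ and
$$|a_k-(2-4\eta)|\le2\delta,\quad|b_k-(1-2\eta)|\le4\delta,\quad|c_k-(1-3\eta)|\le2\delta .$$
If $\chi_k=1$, then $0\le r_{k-1}\le\frac12+2\delta$. If $\chi_k=0$, then $\frac12-2\delta\le r_{k-1}\le1$. In both cases the nominal coefficients would give a value in $[\eta-4\delta,1-\eta+4\delta]$. The actual value differs from it by at most $8\delta$, so it lies in $[0,1]$. Thus $r_k=F_{k,\chi_k}(r_{k-1})\in[0,1]$.

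• If all stages are settled, iteration of (2.2) gives
$$r=\sum_{k=1}^K\frac{c_k-b_k\chi_k}{a_1\cdots a_k}+\frac{r_K}{a_1\cdots a_K}.$$
Since $a_k\ge\lambda\ge11/8$ and $0\le b_k,c_k\le1$, this proves (i).

• Let $Z$ consist of the preimages of $\tau_k$ under the $2^{k-1}$ maps $F_{k-1,\chi_{k-1}}\circ\cdots\circ F_{1,\chi_1}$, for $1\le k\le K$. These maps are affine with slope at least 1. If $\operatorname{dist}(r,Z)\ge\omega$ and the stages before $k$ are settled, then $|r_{k-1}-\tau_k|\ge\omega$. By (2.4), stage $k$ is settled too. Induction gives (ii). □

## 3. A stable family of denominators

With a constant numerator, the divider gives the inverse of an affine function. We now need many affine functions which stay well separated under all perturbations. A single layer is unsuitable, since neurons with close parameters can be made equal. We use a tree, in which the errors made near the root are shared by the descendants.

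Let $0<\rho\le1/(130d)$ be a constant to be fixed later. A neuron has *type* $(\mu,\xi)$, with $\mu>0$ and $\xi\in[0,6]^d$, if on $\Omega$ it equals
$$\mu v_0(1+\rho\,\xi\cdot z).$$
Note that $0\le\rho\,\xi\cdot z\le13d\rho\le1/10$. The neuron is *normalized* if $1/4\le\mu\le2$. In this Section $q=2^m$, and $\mathbf e_j$ is the $j$-th coordinate vector.

**Lemma 3.1.** *For each $j$ there is a block of size $O(q)$ with $q$ outputs and the following property. If its input $u$ is normalized, of type $(\mu,\xi)$ with $\xi_j=0$, then the outputs have types $(\mu_\nu,\xi+\ell_\nu\mathbf e_j)$, where*
$$2^{-m-2}\le\mu_\nu\le2^{m+1},\qquad 1/5\le\ell_\nu\le6 .$$
*Moreover, with $A_0=1750$, for each $0\le i<q$ there are numbers $c_\nu$ such that*
$$\sum_\nu|c_\nu|\le A_0^q,\qquad\sum_\nu c_\nu\ell_\nu^k=\mathbf 1_{k=i}\quad(0\le k<q). \tag{3.1}$$

*Proof.* Set $g_1=R(\rho v_j)$ and $g_{l+1}=R(g_l/4)$. Index a binary tree by the words in the letters $\frac12$ and $1$. Starting from $u_\emptyset=u$, define
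$$u_{\nu\epsilon}=R(u_\nu+\epsilon g_l),\qquad|\nu|=l-1,\quad\epsilon\in\{\tfrac12,1\},\quad1\le l\le m.$$
The outputs are the leaves. All arguments of $R$ are positive. Hence $u_\nu=\mu_\nu v_0(1+\rho\,\xi\cdot z+\rho\ell_\nu z_j)$, and each step multiplies $\mu_\nu$ by a factor in $[0.99,1.01]$. This gives the bounds on $\mu_\nu$.

• Write $g_l=\kappa_l\rho v_0z_j$, and set $S_\nu=\kappa_l/\mu_\nu$ for $|\nu|=l-1$. From (2.1),
$$0.49\le S_\emptyset\le4.04,\qquad0.24\le S_{\nu\epsilon}/S_\nu\le0.26 .$$
The quotient $(\ell_{\nu\epsilon}-\ell_\nu)/S_\nu$ lies in $[0.48,0.52]$ for $\epsilon=\frac12$, and in $[0.98,1.03]$ for $\epsilon=1$. Summing the increments gives $1/5\le\ell_\nu\le6$ at the leaves.

• Consider two leaves which first differ at letter $l$, after a common word $\nu$. For each of them, the later increments have a sum between $0$ and $1.03\frac{0.26}{0.74}S_\nu\le0.37S_\nu$. Their values of $\ell$ therefore differ by at least
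$$(0.98-0.52-0.37)S_\nu\ge5^{-l-1}.$$

• For a given leaf, $q2^{-l}$ leaves first differ from it at letter $l$. Since $\sum_{l\ge1}(l+1)2^{-l}=3$, we get
$$\prod_{\nu'\ne\nu}|\ell_\nu-\ell_{\nu'}|\ge5^{-3q}.$$
So the Lagrange polynomials of the nodes $\ell_\nu$ have coefficients of modulus at most $7^q5^{3q}$. Their coefficients of degree $i$ satisfy (3.1), because $q7^q5^{3q}\le A_0^q$. □

The factor $\mu$ drifts along the tree. It must be corrected before the next coordinate is treated, although its value is not known in advance.

**Lemma 3.2.** *There is a block of size $O(m)$ with two outputs and the following property. If its input $u$ has type $(\mu,\xi)$ with $2^{-m-2}\le\mu\le2^{m+1}$, then at least one output is normalized, with the same $\xi$.*

*Proof.* For $|i|\le m+4$, set
$$u_i=R(2^iu),\qquad g_i=R\big(10(u_i-v_0)\big),\qquad f_i=R(u_i-g_i).$$
The outputs are $R(\sum_{i\text{ even}}f_i)$ and $R(\sum_{i\text{ odd}}f_i)$.

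On $\Omega$ we have $0.99\cdot2^i\mu\le u_i/v_0\le1.12\cdot2^i\mu$. If $2^i\mu\le0.8$, then $g_i=0$ on $\Omega$ and $f_i$ is a constant multiple of $u$. If $2^i\mu\ge1.3$, then $g_i\ge2u_i$ and $f_i=0$ on $\Omega$. At most one index belongs to neither case. Choose a parity class without such an index.

Both cases occur in this class, as one sees from its extreme indices. The largest surviving value of $2^i\mu$ thus lies in $[1.3/4,\,0.8]$. The corresponding output has type $(\mu',\xi)$ with $0.325\cdot0.99^3\le\mu'\le\frac43\cdot0.8\cdot1.01^3$, so it is normalized. □

Given $n\ge1$, choose $q=2^m$ with $2n<q\le4n$. Start from $v_0$, which has type $(1,0)$. Apply Lemma 3.1 with $j=1$, and then Lemma 3.2 to each leaf. Repeat on all outputs with $j=2$, and continue up to $j=d$. The result has size $O(mq^d)$, and its $(2q)^d$ outputs are called *denominators*.

For a given perturbation, retain one normalized output each time Lemma 3.2 is applied along a retained branch. This selects $q^d$ normalized denominators $u_\xi$, of types $(\mu_\xi,\xi)$, indexed by a set $\Xi\subset[1/5,6]^d$.

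**Lemma 3.3.** *The constant $\rho$ can be fixed, depending only on $d$, so that the following holds. For every $P\in P^n$ with $\|P\|_\infty\le1$, there are numbers $c_\xi$ such that*
$$\Big\|P-\sum_{\xi\in\Xi}c_\xi\frac{v_0}{u_\xi}\Big\|_\infty\le2^{-n-2},\qquad\sum_\xi|c_\xi|\le C^n .$$

*Proof.* • A point of $\Xi$ corresponds to $d$ successive leaves $\nu_1,\dots,\nu_d$, and its coordinate $\xi_j$ depends only on $\nu_1,\dots,\nu_j$. Fix a multi-index $\beta$ with $|\beta|\le n$. Let $c^\beta_\xi$ be the product of the coefficients (3.1) of these leaves, taken with $i=\beta_j$ in the $j$-th tree. Summing over $\nu_d$ first, then over $\nu_{d-1}$, and so on, gives
$$\sum_\xi|c_\xi^\beta|\le A_0^{dq},\qquad\sum_\xi c^\beta_\xi\xi^{\beta'}=\mathbf 1_{\beta'=\beta}\quad(|\beta'|<q).$$
We use $(1+t)^{-1}=\sum_{k<q}(-t)^k+(-t)^q/(1+t)$ with $t=\rho\,\xi\cdot z$, and obtain
$$\Big|\sum_\xi\frac{c^\beta_\xi}{1+\rho\,\xi\cdot z}-(-\rho)^{|\beta|}\frac{|\beta|!}{\beta!}z^\beta\Big|\le(13dA_0^d\rho)^q .$$
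Recall that $|\beta|<q/2$ and $(1+\rho\,\xi\cdot z)^{-1}=\mu_\xi v_0/u_\xi$. So $z^\beta$ is approximated within $(13dA_0^d\sqrt\rho)^q$, with coefficients of $\ell^1$ norm at most $2(A_0^d/\sqrt\rho)^q$.

• The tensor Chebyshev coefficients of $P$ are bounded by $2^d$. Expand the Chebyshev polynomials in monomials and substitute for $x$ its affine expression in $z$. This gives $P=\sum_{|\beta|\le n}p_\beta z^\beta$ with $\sum|p_\beta|\le C_1^n$, where $C_1\ge1$ depends only on $d$. Choose $\rho$ so that $13dA_0^d\sqrt\rho\le1/(4C_1)$. The total error is at most $C_1^n(4C_1)^{-2n}\le2^{-n-2}$, and the coefficients satisfy the stated bound. □

## 4. A Deep Learning algorithm with untrained hidden layers

To each denominator $u$, attach a neuron $y_0=R(v_0/8)$, a divider (2.3) with $\eta=1/8$, and the neurons $e_k=R(v_0-t_k)$. Call the resulting network $\mathcal N_n$. The numbers $K,G,M$ are fixed in the proof below and depend only on $n$ and $d$.

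The algorithm for a target $H$ has two steps.

- **Initialization.** Build any $\delta_0$-perturbation $\tilde\theta$ of the network, and freeze it.
- **Training.** Solve the finite dimensional convex problem
$$f_n\in\operatorname*{arg\,min}_{f\in V(\tilde\theta)}\|f-H\|_p . \tag{4.1}$$

**Theorem 4.1.** *The network $\mathcal N_n$ has size $N\le Cn^{d+1}$ and depth at most $Cn$. For every $\delta_0$-perturbation $\tilde\theta$ there is a set $B\subset\Omega$, of measure at most $2^{-n}$, with the following property. For each $P\in P^n$ there is $f\in V(\tilde\theta)$ such that*
$$\|P-f\|_2\le2^{-n}\|P\|_\infty,\qquad\sup_{\Omega\setminus B}|P-f|\le2^{-n}\|P\|_\infty . \tag{4.2}$$
*Consequently, for $p=2$ and every continuous $H$,*
$$\|f_n-H\|_p\le E_n(H)+2^{1-n}\|H\|_\infty . \tag{4.3}$$
*If $H$ is analytic in a neighborhood of $\Omega$, the right hand side is at most $C_H\exp(-c_HN^{1/(d+1)})$.*

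*Proof.* Assume $\|P\|_\infty\le1$. Only the dividers attached to the $u_\xi$, $\xi\in\Xi$, receive nonzero output weights.

• Fix $u=u_\xi$ and write $y_0=\kappa_0v_0/8$. Then
$$\tfrac14v_0\le u\le2.2\,v_0,\qquad r=\frac{y_0}u=\frac{\kappa_0}{8\mu_\xi(1+\rho\,\xi\cdot z)}\in\Big[\frac1{20},1\Big]. \tag{4.4}$$
Let $B_\xi=\{x\in\Omega:\operatorname{dist}(r(x),Z)<16/G\}$. Since $v_0\,\partial_1(\xi\cdot z)\ge\frac15-6d\delta_0=0.14$, the function $r$ is monotone in $x_1$ with $|\partial_1r|\ge c$. Hence $|B_\xi|\le C2^K/G$.

• Outside $B_\xi$, Lemma 2.2 shows that $t_k=0$ or $t_k\ge8u\ge2v_0$. By (2.5), $e_k=\kappa_kv_0\chi_k$ there, for constants $\kappa_k$. So the function
$$\varphi_\xi=\frac8{\kappa_0}\Big(\gamma_0+\sum_{k\ge1}\frac{\gamma_k}{\kappa_kv_0}e_k\Big)$$
satisfies $|\varphi_\xi-v_0/u_\xi|\le9\lambda^{-K}$ outside $B_\xi$. Its coefficients have $\ell^1$ norm at most $C$. Since $0\le e_k\le2$, it is bounded by $C$ on all of $\Omega$.

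• Take the $c_\xi$ of Lemma 3.3, and set $f^0=\sum c_\xi\varphi_\xi$ and $B=\bigcup B_\xi$. Then
$$|P-f^0|\le2^{-n-2}+C^n\lambda^{-K}+C^n\mathbf 1_B,\qquad|B|\le Cq^d2^K/G .$$
Choose $K=O(n)$ so that $C^n\lambda^{-K}\le2^{-n-2}$. Next choose $G=2^{O(n)}$ so that $C^n|B|^{1/2}\le2^{-n-2}$ and $|B|\le2^{-n}$.

• Let $f$ be obtained from $f^0$ by replacing each reduced neuron with the actual neuron divided by $M$. By Lemma 2.1, $\|f-f^0\|_\infty\le C^n\Lambda^L/M$. Here $\Lambda=2^{O(n)}$ and $L=O(n)$, so some $M=2^{O(n^2)}$ makes this at most $2^{-n-2}$. This proves (4.2). The size is $O(q^d(m+K))=O(n^{d+1})$.

• A best uniform approximation $P\in P^n$ of $H$ satisfies $\|P\|_\infty\le2\|H\|_\infty$, which gives (4.3). For analytic $H$, the geometric decay of $E_n(H)$ is classical. □

The set $B$ contains the points where some comparator is switching. It can be removed by using two dividers which never switch at the same point. For this we allow *linear neurons*, in which $R$ is replaced with the identity. Their parameters are perturbed like the others, and Lemma 2.1 still applies.

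**Theorem 4.2.** *There is a network of ReLU and linear neurons, of size at most $Cn^{d+1}$, with the following property. Draw all its parameters independently and uniformly in the intervals (2.1), with $\delta=\delta_0$. With probability at least $1-2^{-n}$, the bound (4.3) holds with $p=\infty$, simultaneously for all continuous $H$.*

*Proof.* We attach two dividers to each denominator $u$, each with its own numerator $R(v_0/8)$. Primes refer to the second one. In the first divider, $G(y_{k-1}-u/2)$ is computed by a linear neuron $\ell_k$, and we set $t_k=R(\ell_k)$ and $t_k^-=R(-\ell_k)$. Then (2.4) and Lemma 2.2 remain true. Moreover $t_k^-=G_k^-R(\tau_ku-y_{k-1})$, with the same $\tau_k$ and with $G_k^-\ge G/2$.

Add the neurons
$$D_k=R(10v_0-t_k-t_k^-),\qquad D=R\Big(\sum_kD_k\Big),$$
the linear neuron $\ell=v_0-D$, and $g_1=R(\ell)$, $g_2=R(-\ell)$. Write $g_3=D$. Finally add $R(g_1-t_k)$, $R(g_2-t_k')$ and $R(g_3-t_k')$ for all $k$. This uses $O(K)$ parameters for each denominator. Fix $u=u_\xi$ and put $\omega=200K/G$.

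• Say that a *collision* occurs if $\operatorname{dist}(r(x),Z)<\omega$ and $\operatorname{dist}(r'(x),Z')<\omega$ for some $x\in\Omega$. Condition on all parameters except $\kappa_0'$. This fixes $\Xi$, $r$, $Z$ and $Z'$. By (4.4), $\kappa_0'=\kappa_0r'/r$ with $r,r'\in[1/20,1]$. A collision therefore forces $\kappa_0'$ into one of at most $4^K$ fixed intervals of length $C\omega$. The probability of a collision for some $\xi\in\Xi$ is at most $Cq^d4^K\omega$. Assume from now on that there is none.

• Since $\ell=R(\ell)-R(-\ell)$, there are constants $\pi_i$ with $|\pi_i|\le2$ such that
$$\pi_1g_1+\pi_2g_2+\pi_3g_3=1\quad\text{on }\Omega. \tag{4.5}$$
We also have $g_1\le2v_0$ and $g_2,g_3\le12Kv_0$.

• If $0<t_k<5v_0$, then $t_k^-=0$ and $D_k\ge4v_0$, so $g_1=0$. Thus, where $g_1>0$, each $t_k$ is zero or at least $5v_0\ge\max(2u,2g_1)$. The first divider is settled there, and (2.5) applies to $g_1$.

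• If $\operatorname{dist}(r,Z)\ge\omega$, then $t_k+t_k^-\ge G\omega u/2\ge25Kv_0$ for all $k$. In that case $D=0$ and $g_2=g_3=0$. Hence, where $g_2$ or $g_3$ is positive, the absence of collision gives $\operatorname{dist}(r',Z')\ge\omega$. The second divider is settled there, each $t_k'$ is zero or at least $25Kv_0$, and (2.5) applies to $g_2$ and $g_3$.

• Multiply the estimate of Lemma 2.2 (i) by $g_i$, and note that the gated neurons vanish where $g_i=0$. Each of $g_1r$, $g_2r'$, $g_3r'$ is then within $CK\lambda^{-K}$, on all of $\Omega$, of a combination of neurons whose coefficients have $\ell^1$ norm at most $C$. By (4.5), the same holds for
$$\frac{v_0}u=\frac8{\kappa_0}\pi_1g_1r+\frac8{\kappa_0'}(\pi_2g_2+\pi_3g_3)r'.$$

We conclude with Lemmas 3.3 and 2.1 as in the previous proof. We choose first $K=O(n)$, then $G=2^{O(n)}$ so that $Cq^d4^K\omega\le2^{-n}$, and finally $M$. □

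*Remark 4.1.* If the absolute value is allowed as an activation, Theorem 4.1 holds in $L^\infty$ for *all* perturbations. Replace the divider with $y_k=|\frac32y_{k-1}-\frac34u|$. After perturbation, $y_k=|a_ky_{k-1}-c_ku|\le u$ with $a_k\ge1.48$, and
$$\frac{y_{k-1}^2}u=\frac{2a_kc_ky_{k-1}-c_k^2u}{a_k^2}+\frac1{a_k^2}\,\frac{y_k^2}u .$$
Iteration approximates $y_0^2/u$, a constant multiple of $v_0/u$, within $C2^{-K}$ on $\Omega$ and with summable coefficients. This argument does not transfer to ReLU, since two imprecise neurons cannot produce exactly opposite slopes.

A fixed tolerance also allows the whole design to be placed in the graph. In the next statement the sources are $1,x_1,\dots,x_d$, and each other node is a ReLU or linear neuron with no additional bias.

**Corollary 4.1.** *Fix a probability law on $\mathbb R$ with mean $\bar w<0$ and finite variance. There are graphs with at most $Cn^C$ edges, where $C$ depends on $d$ and on the law, with the following property. If all edge weights are drawn independently from this law, then with probability at least $1-1/n$ the span of the nodes satisfies (4.2) and (4.3), with $p=2$.*

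*Proof.* We may assume $n$ large. In $\mathcal N_n$, regard the nonzero biases as edges from the source $1$, and delete the zero parameters. Multiply neuron $i$ by $T^i$, for a suitable $T=2^{O(n^2)}$. By homogeneity this gives a network with the same span, whose weights have moduli between $2^n$ and $2^{n^C}$. It suffices to realize each of them with relative error $\delta_0$, since undoing the scaling then gives a $\delta_0$-perturbation of $\mathcal N_n$.

A *bundle* joins two nodes by $k$ disjoint paths of length $l\in\{2,3\}$ through linear nodes. Its gain is a sum of $k$ independent variables, with total mean $k\bar w^l$ and relative variance at most $C/k$. Gains multiply when bundles are joined in series through linear nodes.

Let $k_0$ be an integer of polynomial size with $k_0\bar w^2\ge2$. To realize a weight $w$, use at most $\log_2|w|$ bundles with $k=k_0$ and $l=2$. Add a last bundle with $k_0\le k\le k_0^2\bar w^2$, whose length gives the sign of $w$. The product of the means can be made equal to $w$ up to a relative error $1/k_0$.

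The total number of bundles is bounded by some $J\le n^C$ independent of $k_0$. By Chebyshev's inequality, all gains have relative error at most $\delta_0/(4J)$, except with probability $CJ^3/k_0$. Taking $k_0=\lceil CnJ^3\rceil$ ends the proof. □

## 5. Characterization of stable approximation

We now turn to Problem 1 for functions of limited smoothness. The first result shows that imprecision causes no saturation.

**Theorem 5.1.** *Let $H\in W^{s,2}(\Omega)$ with $s>0$. For every $\alpha<s/d$ there is $\delta>0$, depending only on $\alpha,s,d$, such that $\sigma_{N,\delta}(H)=O(N^{-\alpha})$.*

*Proof.* Fix a small $\eta$, and set $\delta=\min(\delta_0,\eta/12)$ and $\lambda=2-5\eta$. Constants may depend on $H,s,\eta$. Extend $H$ to $W^{s,2}(\mathbb R^d)$, and let $F$ be its Fourier truncation to frequencies of modulus at most $n$. Then $\|H-F\|_2\le Cn^{-s}$ and $|\partial^\beta F|\le C_\beta n^{|\beta|+d/2}$ on $\mathbb R^d$. Put
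$$l=\lceil(s+d/2)/\eta\rceil,\quad k_0=\lceil(1+\eta)\log_\lambda n\rceil,\quad K=k_0+\lceil(s+d/2)\log_\lambda n\rceil .$$

• For each $j$, take a divider with $u=v_0$ and $y_0=R(v_j/4)$. Denote its ratio, comparators and digits by $r_j$, $t_{j,k}$ and $\chi_{j,k}$. Since $\partial_jr_j\ge c$, all stages are settled outside a set $B$ of measure at most $C2^K/G$.

The point $x$ is an affine function of $(r_1,\dots,r_d)$ with bounded coefficients. Apply Lemma 2.2 with $K$ stages and with $k_0$ stages. We get an affine function $\hat x$ of all digits, and an affine function $x^0$ of the digits with $k\le k_0$, such that outside $B$
$$|x-\hat x|\le C\lambda^{-K},\qquad|x-x^0|\le C\lambda^{-k_0}.$$

• Evaluate at $\hat x$ the Taylor polynomial of $F$ of degree $l-1$ centered at $x^0$. Outside $B$, the result differs from $F(x)$ by at most
$$Cn^{d/2}\big((n\lambda^{-k_0})^l+n\lambda^{-K}\big)\le Cn^{-s}.$$
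It is a polynomial of degree less than $l$ in the digits with $k>k_0$, whose coefficients are functions of the other digits. Hence it is a linear combination of products $\prod_{(j,k)\in S}\chi_{j,k}$, where $S$ contains fewer than $l$ pairs with $k>k_0$. For fixed $n$, the coefficients are bounded independently of $G$ and of the perturbation.

• The neuron $R(v_0-\sum_St_{j,k})$ is bounded by 2. Outside $B$ it equals the product indexed by $S$, times a constant in $[1/2,2]$. Choosing $G$ large and then $M$ large, we approximate $H$ within $Cn^{-s}$ in $L^2$, for all perturbations. The size is at most
$$C2^{dk_0}K^l\le Cn^{d(1+\eta)/\log_2\lambda}(\log n)^l .$$
The exponent of $n$ tends to $d$ as $\eta\to0$, which proves the claim. □

The converse holds for all architectures and for each individual function. For $\psi\in C_c^\infty((0,1)^d)$, let $E_m^*(\psi)$ be the supremum of $E_m(\psi\circ S)$ over the affine maps $S$ whose linear part has norm at most 2. We write $\widehat F(\zeta)=\int F(x)e^{-2\pi i\zeta\cdot x}dx$.

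**Theorem 5.2.** *For every $\delta>0$ and $\psi\in C_c^\infty((0,1)^d)$ there is $C=C(d,\delta,\psi)$ such that, for all $H\in L^2(\Omega)$ and $N,m\ge1$,*
$$\Big(\int_{|\zeta|_\infty\ge CmN^{1/d}}|\widehat{\psi H}|^2\,d\zeta\Big)^{1/2}\le C\big(\sigma_{N,\delta}(H)+E_m^*(\psi)\|H\|_2\big). \tag{5.1}$$

*Proof.* Let $\varepsilon>\sigma_{N,\delta}(H)$. Take a network $\theta$ of size at most $N$ whose perturbations all approximate $H$ within $\varepsilon$. View $V=V(\theta)$ as a space of functions on $\mathbb R^d$, of dimension at most $N+1$. Set $F=\psi H$, extended by zero.

• Composition with an affine map $T$ changes only the $a_i$ and $b_i$ of the input neurons. If $T$ is close enough to the identity, in terms of $d$ and $\delta$, this is a $\delta$-perturbation. So $H$ is within $\varepsilon$ of $V\circ T$.

Choose a closed cube $Q\subset(0,1)^d$ containing $\operatorname{supp}\psi$ in its interior. Consider the maps $S(x)=A(x+b)$, where $A^{-\top}=I+Y$ and all entries of $Y$ and $b$ are bounded by $\tau$. Fix $\tau\in(0,1)$ so small that $T=S^{-1}$ is admissible above, and that
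$$\|A\|\le2,\quad\tfrac12\le\det A\le2,\quad S(Q)\subset\Omega,\quad S^{-1}(\operatorname{supp}\psi)\subset Q .$$
For each $S$ there is then $g\in V$ with $\|H\circ S-g\|_{L^2(Q)}\le2\varepsilon$. If $P\in P^m$ is a best uniform approximation of $\psi\circ S$, it follows that
$$\|F\circ S-\mathbf 1_QPg\|_2\le\varepsilon':=4\|\psi\|_\infty\varepsilon+2E_m^*(\psi)\|H\|_2 .$$
The functions $\mathbf 1_QPg$ lie in a fixed space $X_0$ of dimension at most $(N+1)(m+1)^d$.

• Identify $\Omega$ with the torus $\mathbb R^d/\mathbb Z^d$. Let $X$ be the complex span of the translates of $X_0$ by a finite $\tau$-net of the torus. Then $\dim X\le D:=CNm^d$, and every translate of $F\circ A$ is within $\varepsilon'$ of $X$.

Let $\Pi$ be the orthogonal projection on $X$, and let $\phi_k=e^{2\pi ik\cdot x}$. Averaging the squared distance to $X$ over all translations gives
$$\sum_{k\in\mathbb Z^d}|\widehat{F\circ A}(k)|^2\big(1-\|\Pi\phi_k\|_2^2\big)\le\varepsilon'^2 .$$
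Since $\sum_k\|\Pi\phi_k\|_2^2\le D$, the set $\mathcal E=\{k:\|\Pi\phi_k\|_2^2>1/2\}$ has at most $2D$ elements. It does not depend on $A$. For every admissible $Y$ we obtain
$$\sum_{k\notin\mathcal E}|\widehat F(k+Yk)|^2\le8\varepsilon'^2 .$$

• Take $Y=y\,\mathbf e_j^\top$ with $y\in[-\tau,\tau]^d$, so that $Yk=k_jy$. Keep only the $k\ne0$ with $|k_j|=|k|_\infty$, average over $y$, and sum over $j$. This gives
$$\sum_{k\notin\mathcal E,\ k\ne0}(2\tau|k|_\infty)^{-d}\int_{|\zeta-k|_\infty\le\tau|k|_\infty}|\widehat F(\zeta)|^2d\zeta\le8d\,\varepsilon'^2 . \tag{5.2}$$
Suppose $(\tau|\zeta|_\infty/2)^d\ge4D$. At least $(\tau|\zeta|_\infty/2)^d$ lattice points satisfy $|k-\zeta|_\infty\le\tau|\zeta|_\infty/2$, and at least half of them are outside $\mathcal E$. Each satisfies $|\zeta|_\infty/2\le|k|_\infty\le2|\zeta|_\infty$, so its domain of integration contains $\zeta$. The total weight of $|\widehat F(\zeta)|^2$ in (5.2) is therefore at least $8^{-d}/2$. Letting $\varepsilon$ decrease to $\sigma_{N,\delta}(H)$ gives (5.1). □

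Let $\alpha(H)$ be the supremum of the $\alpha\ge0$ such that $\sigma_{N,\delta}(H)=O(N^{-\alpha})$ for some $\delta>0$. Let $s(H)$ be the supremum of the $s\ge0$ such that $H\in W^{s,2}(\Omega)$, and define $s_{\rm loc}(H)$ in the same way with $W^{s,2}_{\rm loc}((0,1)^d)$.

A function is Gevrey of order $\gamma\ge1$ on a compact set if $|\partial^\beta H|\le C_H^{|\beta|+1}\beta!^\gamma$ there. On $\Omega$, the decay of its Chebyshev coefficients gives the classical bound
$$E_n(H)\le C_H'\exp(-c_Hn^{1/\gamma}), \tag{5.3}$$
with constants depending only on $C_H$, $\gamma$ and $d$.

**Corollary 5.1.** *Let $H\in L^2(\Omega)$.*

*(i) One has $s(H)/d\le\alpha(H)\le s_{\rm loc}(H)/d$.*

*(ii) If $H$ is Gevrey on $\Omega$, then $\sigma_{N,\delta_0}(H)=O(\exp(-N^a))$ for some $a>0$. If such a bound holds for some $\delta>0$, then $H$ is Gevrey on the compact subsets of $(0,1)^d$.*

*In particular, if $H$ has compact support in $(0,1)^d$, then $\alpha(H)=s(H)/d$, and a stable stretched exponential rate holds if and only if $H$ is Gevrey.*

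*Proof.* • The lower bound in (i) is Theorem 5.1. Suppose that $\sigma_{N,\delta}(H)=O(N^{-\alpha})$, and take $m=\lceil N^\eta\rceil$ in (5.1). By Jackson's theorem, $E_m^*(\psi)$ decays faster than any power of $m$. So the $L^2$ norm of $\widehat{\psi H}$ on $|\zeta|_\infty\ge t$ is $O(t^{-\alpha/(\eta+1/d)})$. Since $\eta>0$ is arbitrary, $\psi H\in W^{s,2}$ for all $s<\alpha d$.

• The first assertion of (ii) follows from (4.3) and (5.3). For the second, take a cutoff $\psi$ of Gevrey order 2, and $m=N$. By (5.3), $E_m^*(\psi)=O(e^{-c\sqrt m})$. Then (5.1) shows that the tail of $\widehat{\psi H}$ is $O(\exp(-t^{a'}))$ for some $a'>0$. Fourier inversion shows that $\psi H$ is Gevrey. □

*Remark 5.1.* Let $g$ be the hat function on $[0,1]$. With exact weights, the same hidden layers approximate both $x(1-x)=\sum_{k\ge1}4^{-k}g^{\circ k}$ and the Takagi function $\sum_{k\ge1}2^{-k}g^{\circ k}$ at an exponential rate [2]. Stability separates these two examples. The first has stable error $O(e^{-c\sqrt N})$. The second is nowhere differentiable, so its stable order is at most 1, for every architecture and every positive tolerance.

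## 6. Discussion

**6.1. Complexity.** For an analytic target and an accuracy $\varepsilon$, the number of trained weights and the cost of one evaluation are both $O(|\log\varepsilon|^{d+1})$. In [5, (6.2)] the evaluation cost is a power of $1/\varepsilon$.

The gains $G=2^{O(n)}$ and $M=2^{O(n^2)}$ are large, but they have the same relative tolerance as the other parameters. Corollary 4.1, applied to a law with bounded support, avoids large hidden weights at a polynomial cost in size.

All the precision is carried by the output layer. The weights given to the $h_i/M$ in the proofs have $\ell^1$ norm at most $C^n\|P\|_\infty$, so $O(n)$ binary digits are enough for each. They are explicit when the hidden weights can be read, while (4.1) needs only the values of the neurons and of $H$. This problem may be badly conditioned, and we make no claim about the speed of gradient descent on it.

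**6.2. Three open problems.** For ReLU networks, we obtain $L^\infty$ convergence only for random errors and with linear neurons. We do not know whether it can hold for all perturbations.

On balls of analytic functions, linear spaces of dimension $N$ cannot do better than $\exp(-CN^{1/d})$. It remains to decide whether the exponent $1/(d+1)$ can be improved with a fixed tolerance.

Finally, our graphs are sparse, and absent connections stay absent. We do not know whether exponential convergence survives in fully connected layers when the zero weights are perturbed as well.

## References

[1] A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk, "Optimal stable nonlinear approximation", *Found. Comput. Math.* **22** (2022).

[2] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, G. Petrova, "Nonlinear approximation and (deep) ReLU networks", *Constr. Approx.* **55** (2022).

[3] I. Daubechies, R. DeVore, C. S. Güntürk, V. Vaishampayan, "A/D conversion with imperfect quantizers", *IEEE Trans. Inform. Theory* **52** (2006).

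[4] I. Daubechies, C. S. Güntürk, Y. Wang, Ö. Yılmaz, "The golden ratio encoder", *IEEE Trans. Inform. Theory* **56** (2010).

[5] B. Després, "A convergent Deep Learning algorithm for approximation of polynomials", *C. R. Math.* **361** (2023).

[6] B. Després, M. Ancellin, "A functional equation with polynomial solutions and application to Neural Networks", *C. R. Math.* **358** (2020).

[7] W. E, Q. Wang, "Exponential convergence of the deep neural network approximation for analytic functions", *Sci. China Math.* **61** (2018).

[8] T. Gantumur, "Neural network realization of binary refinement iterates via a two-chart atlas selector", arXiv:2608.02624, 2026.

[9] L. Gonon, L. Grigoryeva, J.-P. Ortega, "Approximation bounds for random neural networks and reservoir systems", *Ann. Appl. Probab.* **33** (2023).

[10] R. Gribonval, G. Kutyniok, M. Nielsen, F. Voigtlaender, "Approximation spaces of deep neural networks", *Constr. Approx.* **55** (2022).

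[11] B. Hanin, D. Rolnick, "Complexity of linear regions in deep networks", *ICML*, 2019.

[12] R. S. Ismagilov, "On $n$-dimensional diameters of compacts in a Hilbert space", *Funct. Anal. Appl.* **2** (1968).

[13] A. N. Karanicolas, H.-S. Lee, K. L. Bacrania, "A 15-b 1-Msample/s digitally self-calibrated pipeline ADC", *IEEE J. Solid-State Circuits* **28** (1993).

[14] Y. Lai, D. Sun, Y. Wang, "Approximation of analytic functions by ReLU neural networks with adjustable depth and width", arXiv:2607.10589, 2026.

[15] S. Liang, R. Srikant, "Why deep neural networks for function approximation?", *ICLR*, 2017.

[16] T. Mao, J. Xu, "Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere", arXiv:2510.04060.

[17] H. N. Mhaskar, "Neural networks for optimal approximation of smooth and analytic functions", *Neural Comput.* **8** (1996).

[18] J. A. A. Opschoor, C. Schwab, J. Zech, "Exponential ReLU DNN expression of holomorphic maps in high dimension", *Constr. Approx.* **55** (2022).

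[19] D. Yarotsky, "Error bounds for approximations with deep ReLU networks", *Neural Networks* **94** (2017).

[20] G. Yehudai, O. Shamir, "On the power and limitations of random features for understanding neural networks", *NeurIPS*, 2019.
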